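# Insurance without immiseration: sharp bounds on the efficiency loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner uses deterministic mechanisms to insure private, i.i.d., finitely supported income. Utility is bounded above, unbounded below, and has nonincreasing absolute risk aversion. Ogaku (2026) states that, under moderate risk aversion, a recursive mechanism is sequentially efficient and avoids immiseration. We show that the efficiency claim fails, and we determine how nearly the two goals can be combined. Losses are measured against the constrained-efficient contract.

At every discount factor $\beta$ there is an exact threshold for the loss tolerated at each history. Above it, a recursive mechanism avoids immiseration from every initial promise. Below it, every mechanism immiserates with probability tending to one as the promise falls, and with probability one under exponential utility. The threshold is positive exactly when absolute risk aversion is bounded, and it is then of order $(1-\beta)^2$.

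Promises can also be confined to any compact interval. As $\beta\to1$, the least loss from an interior promise is $\exp(-(d+o(1))/\sqrt{1-\beta})$, and the least worst-case loss is of order $(1-\beta)\log\frac1{1-\beta}$. We compute $d$ and the other leading constants.

## 1 Introduction

An insurer who cannot observe income must reward high reports with better future terms. In the efficient contracts of Green (1987) and Thomas and Worrall (1990), these adjustments accumulate until promised utility falls without bound. Atkeson and Lucas (1992) obtain a related result in a closed economy, and Bloedel, Krishna and Leukhina (2025) establish immiseration with persistent shocks.

Ogaku (2026), adapting Marcet and Marimon (1992), proposes a risk-shifting mechanism that insures current income fully and passes the shock to the next promise. Theorem 2 of that paper shows that the promise is a convergent martingale. Its Theorem 1 states that the mechanism is sequentially efficient under moderate risk aversion. We show that the latter statement cannot hold, and we replace the pair by sharp results.

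We make three contributions for the model described in the abstract. Write $\varepsilon=1-\beta$.

1. For every $\beta$, we find the threshold loss per history at which immiseration can be avoided from every initial promise (Theorem 1). Under exponential utility it is of order $\varepsilon^2$, whereas risk shifting loses order $\varepsilon$ (Proposition 1).
2. We give the sharp asymptotic cost of keeping promises in a prescribed compact interval, both at the outset and at the worst history (Theorem 2). This needs no bound on risk aversion.
3. For patient agents whose survival probability is not too close to one relative to $\beta$, the bounded mechanism can improve on autarky and run a surplus at every date of an overlapping-generations economy (Proposition 2). No symmetry assumption or second-order approximation of the budget is needed.

Our mechanisms retain a single state variable. They give up closed-form transfers and exactly full insurance within the period.

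Bounds on promises are a familiar remedy for immiseration (Atkeson and Lucas 1995; Phelan 1995). Our contribution is to compute their cost. Phelan (2006) and Farhi and Werning (2007) instead give more weight to future generations, while we keep the original objective.

Loch-Temzelides (2026) shows, with persistent tastes, that nearly optimal welfare at date zero is compatible with many long-run outcomes. By contrast, Theorem 1 requires near optimality after every history, and this restricts the long run.

Thomas and Worrall (1990) and Carrasco, Fuchs and Fukuda (2019) prove convergence to the first best as agents become patient. Balseiro, Gurkan and Sun (2019) and Sugaya and Wolitzky (2025) obtain rates in related models. Closest in form to Theorem 2(ii) is the upper bound $O(\varepsilon\exp(-c/\sqrt\varepsilon))$ of Blanchard and Jaillet (2024) for allocation problems with ties. These papers compare with the first best. We compare with the second best and identify the exponent. The logarithm in Theorem 2(iii) is analogous to the logarithmic regret in Bray (2019).

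Section 2 describes the model and Section 3 states the results. Section 4 gives an example and Section 5 concludes. Proofs are in the appendices.

## 2 Model

### 2.1 Environment

Individuals survive with probability $\alpha\in(0,1)$ and have discount factor $r\in(0,1)$. They and the risk-neutral planner therefore discount at $\beta=\alpha r$. Individuals cannot save. Income is i.i.d. and equals $e^i$ with probability $p_i>0$, where $e^1<\dots<e^M$ and $M\ge2$. Write
$$\langle x\rangle=\sum_ip_ix_i,\quad \bar e=\langle e\rangle,\quad R=\bar e-e^1,\quad \Delta_i=e^{i+1}-e^i,\quad \delta=\varepsilon/\beta .$$

**Assumption 1.** The utility function is a $C^2$ bijection $u:(\underline c,\infty)\to(-\infty,0)$, where $\underline c\ge-\infty$. It satisfies $u'>0>u''$, and $A=-u''/u'$ is nonincreasing.

This assumption is maintained throughout. Set $u=-\infty$ outside its domain, $C=u^{-1}$, and $a=\sup A\in(0,\infty]$.

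*Interpretation.* The class includes exponential utility and power utility with relative risk aversion above one. It includes Ogaku's example $-(c+1)^{-2}/2$ on $(-1,\infty)$. That paper imposes both $u'(0+)=\infty$ and bounded $A$, which are incompatible. Allowing $\underline c=-\infty$ accommodates bounded $A$.

### 2.2 Private information and mechanism design

A *menu at promise* $w<0$ assigns to report $i$ a current utility $U_i<0$ and a next promise $w_i<0$. The transfer is $\tau_i=C(U_i)-e^i$. Every menu must keep the promise:
$$\langle\varepsilon U_i+\beta w_i\rangle=w.\tag{1}$$
It is *incentive compatible* if
$$\varepsilon U_i+\beta w_i\ge\varepsilon u(e^i+\tau_j)+\beta w_j\qquad\text{for all }i,j.\tag{2}$$

A *mechanism* specifies an initial promise and, after each history of reports, an incentive-compatible menu at the current promise. We require $\beta^t\mathbb Ew_t\to0$ under truth-telling, so that $w_t$ is the actual continuation utility. The mechanism is *recursive* if the menu depends only on $w_t$.

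Its continuation cost is $V_t=\varepsilon\mathbb E_t\sum_{s\ge0}\beta^sc_{t+s}$, where $c$ is consumption and $\mathbb E_t$ conditions on incomes before $t$. Concavity of $u$ makes the negative part integrable. The planner's payoff is $\bar e-V_t$. Let $K(w)$ be the infimum of $V_0$ over mechanisms with initial promise $w$.

**Definition 1.** The *loss* at a history is $D_t=V_t-K(w_t)$. A mechanism is *$\eta$-efficient* if $D_t\le\eta$ at every history.

If the loss is positive after some report, the planner can substitute a cheaper continuation with the same promise. This leaves incentives and the individual's utility unchanged. Sequential efficiency in Ogaku's sense therefore requires zero loss after every report.

### 2.3 Constrained-efficient benchmark

Let $g_i(U)=u(C(U)+\Delta_i)$. Its derivative is $\exp(-\int_{C(U)}^{C(U)+\Delta_i}A)$, so $g_i$ is convex and $0<g_i'<1$. Call a menu *relaxed* if
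$$\varepsilon U_{i+1}+\beta w_{i+1}\ge\varepsilon g_i(U_i)+\beta w_i,\qquad w_{i+1}\ge w_i\qquad(i<M).\tag{3}$$
Call it *tight* if, in addition, the first inequality is always an equality.

Let $I$ be $(-\infty,0)$ or a nondegenerate compact subinterval. Define $K^I$ like $K$, but with all promises restricted to $I$. The next lemma is essentially due to Thomas and Worrall (1990).

**Lemma 1.** *Tight menus are incentive compatible, and incentive-compatible menus are relaxed. The function $K^I$ is continuous and convex, $C\le K^I\le C+R$, and*
$$K^I(w)=\min\,\langle\varepsilon C(U_i)+\beta K^I(w_i)\rangle\tag{4}$$
*over relaxed menus at $w$ with all $w_i\in I$. Some minimizer is tight.*

Define $\xi(w)\in\mathbb R^M$ by $\xi_{i+1}-\xi_i=g_i(w)-w$ and $\langle\xi\rangle=0$. Put
$$\sigma^2(w)=\langle\xi(w)^2\rangle>0,\qquad \pi(w)=\tfrac12C''(w)\sigma^2(w).$$
Let $\Phi$ be an antiderivative of $\sqrt2/\sigma$. For a compact interval $J$, let $d_J(w)$ be the minimum of $|\Phi(w)-\Phi(v)|$ over its two endpoints $v$.

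**Lemma 2.** *As $\beta\to1$, locally uniformly in the interior of $I$,*
$$K^I(w)=C(w)+\varepsilon\pi(w)+o(\varepsilon),$$
*and every tight minimizer in (4) satisfies*
$$U_i=w+o(\sqrt\varepsilon),\qquad w_i=w+\varepsilon\xi_i(w)+o(\varepsilon^{3/2}).$$

*Proofs: see Appendix A.*

## 3 Mechanisms without immiseration

### 3.1 Sequential efficiency: an exact threshold

The threshold comes from a one-period problem in the ratios $x_i=U_i/w$ and $y_i=w_i/w$. Put $\theta_i=\exp(-a\Delta_i)$. If $a=\infty$, read $\theta_i$ and $1/a$ as zero. Let $\mathcal P$ be the set of $(x,y)\in(0,\infty)^{2M}$ with
$$\langle\varepsilon x+\beta y\rangle=1,\qquad \varepsilon x_{i+1}+\beta y_{i+1}\le\varepsilon\theta_ix_i+\beta y_i,\qquad y_{i+1}\le y_i .$$
Define
$$m(y)=-\langle\log y\rangle,\qquad L(x,y)=-\langle\log x\rangle+m(y)/\delta,$$
$$\ell(s)=\min_{\mathcal P,\ m(y)=s}L,\qquad \ell^*=\min_{\mathcal P}L,\qquad \eta^*=\frac{\ell(0)-\ell^*}{a}.$$
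Appendix B shows that $\ell(0)$ and $\ell^*$ are obtained from finite-dimensional convex programs. Let $\omega$ be the variance of the variable equal to $\sum_{j<i}(1-\theta_j)$ with probability $p_i$.

**Theorem 1.** *Let Assumption 1 hold and let $\beta\in(0,1)$.*

*(i) For every $\eta>\eta^*$ there is an $\eta$-efficient recursive mechanism, defined at every promise, that avoids immiseration. Precisely, there are $q>0$ and $w^-<0$ such that, from every initial promise,*
$$\sup_t\mathbb E|w_t|^q<\infty\qquad\text{and}\qquad w_t>w^-\ \text{infinitely often a.s.}$$
*Truth-telling is optimal among all reporting strategies.*

*(ii) If $a<\infty$, then $\eta^*>0$, and for every $\eta\in[0,\eta^*)$ there are $N,q>0$ with the following property. In every $\eta$-efficient mechanism, after any history with promise $w$,*
$$\liminf_{t\to\infty}t^{-1}\log|w_t|>0$$
*with conditional probability at least $1-N|w|^{-q}$. Under exponential utility this probability is one.*

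*(iii) If $a<\infty$, then $\eta^*\sim\omega^2\varepsilon^2/(8a)$ as $\beta\to1$.*

*Proof: see Appendix B.*

Part (ii) extends immiseration from the exact optimum to nearly optimal mechanisms, recursive or not. The dependence on $w$ cannot be removed in general. If $A(c)\to0$ as $c\to\infty$, a constant transfer has arbitrarily small loss at high promises.

Ogaku's risk-shifting mechanism is
$$U_i=w,\qquad w_i=w+\delta\,u'(C(w))(e^i-\bar e),\tag{5}$$
and the moderate risk aversion condition is $\delta(e^M-\bar e)A(c)<1$ for all $c$.

**Proposition 1.** *Under Assumption 1 and moderate risk aversion, mechanism (5) is not $\eta$-efficient for any $\eta<\eta^*$, whatever the initial promise. In particular, it fails to be sequentially efficient at some reachable state. Under exponential utility its loss at every history is*
$$\frac{a^2\operatorname{Var}(e)-\omega}{2a}\,\varepsilon+o(\varepsilon),\qquad\text{where } \omega<a^2\operatorname{Var}(e).$$

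*Proof: see Appendix B.*

The efficiency proof in Ogaku (2026) values the planner's continuation payoff at its full-information level. This omits the cost of dispersing future promises.

### 3.2 Individual level: bounded promised utilities

Promises under (5) become arbitrarily low after long runs of low income. To exclude this, fix $I=[\underline w,\overline w]$ with $\underline w<\overline w<0$. Let $\mathcal M^I$ be a recursive mechanism that uses a tight minimizer of (4) at each $w\in I$.

**Theorem 2.** *Let Assumption 1 hold.*

*(i) For every $\beta$, $\mathcal M^I$ keeps promises in $I$ after every history and makes truth-telling optimal among all reporting strategies. Its loss at $w$ is $K^I(w)-K(w)$, the least possible with promises in $I$.*

*(ii) For every $w$ in the interior of $I$,*
$$\lim_{\beta\to1}\sqrt\varepsilon\,\log\bigl(K^I(w)-K(w)\bigr)=-d_I(w).$$

*(iii) As $\beta\to1$,*
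$$\max_I\,(K^I-K)\sim\max\{\pi(\underline w),\pi(\overline w)\}\;\varepsilon\log(1/\varepsilon).$$
*For fixed $w_0\in I$, the infimum of $\eta$ such that some $\eta$-efficient mechanism starts at $w_0$ and keeps promises in $I$ is asymptotic to*
$$\max\Bigl\{\min_{[\underline w,w_0]}\pi,\ \min_{[w_0,\overline w]}\pi\Bigr\}\;\varepsilon\log(1/\varepsilon).$$

*Proof sketch* (details in Appendix C). By Lemma 2, the efficient promise takes steps of order $\varepsilon$ with negligible drift. The expected discount factor at its first exit from $I$ is therefore exponentially small in $1/\sqrt\varepsilon$. Convexity shows that the loss has the same exponent. At a distance of order $n$ steps from an endpoint, the planner must distort consumption by order $1/n$. These distortions add up to the logarithm.

**Remark 1.** With only a floor, (ii) holds with exponent $\Phi(w)-\Phi(\underline w)$. The lower bound in Appendix C uses only the floor. For the upper bound, let $\overline w\to0$ and note that $\Phi(0-)=\infty$, because $\sigma(w)\le M|w|$.

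### 3.3 Planner's budget and sustainability

A unit mass is born at date zero, and a mass $1-\alpha$ is born at each later date. Every cohort enters $\mathcal M^I$ at $w_0$.

**Proposition 2.** *Fix $k\in(0,1)$ and $w_0<u(\bar e)$ in the interior of $I$. For all $\beta$ sufficiently close to one and all $\alpha\le\beta^k$, aggregate consumption is strictly below aggregate income at every date.*

*Proof: see Appendix D.*

The condition on $\alpha$ covers $\alpha=r$. If $w_0>\mathbb Eu(e)$, every cohort strictly prefers the mechanism to autarky. If also $\underline w\ge\mathbb Eu(e)$, nobody prefers autarky at the start of any period.

## 4 Numerical example

Let $u(c)=-\exp(-c)$, and let income be $0$ or $1$ with equal probability. Then $\omega=(1-\exp(-1))^2/4\approx0.0999$ and $\pi\equiv\omega/2$. We may take $\Phi=\sqrt{2/\omega}\,C$. Let $I$ allow certainty-equivalent consumption to move by one unit in either direction. The leading terms as $\beta\to1$, with rounded constants, are as follows.

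| Mechanism | Promises | Initial loss | Largest loss |
|---|---|---|---|
| Risk shifting (5) | Unbounded martingale | $0.075\,\varepsilon$ | $0.075\,\varepsilon$ |
| Theorem 1, with $\eta\sim\eta^*$ | No immiseration | At most $0.00125\,\varepsilon^2$ | $0.00125\,\varepsilon^2$ |
| $\mathcal M^I$ | Always in $I$ | $\exp(-4.47/\sqrt\varepsilon)$ | $0.050\,\varepsilon\log(1/\varepsilon)$ |

## 5 Conclusion

Under Assumption 1, moderate risk aversion does not reconcile sequential efficiency with the absence of immiseration. Bounded risk aversion is exactly the case in which avoiding immiseration from every promise requires a loss bounded away from zero. For patient agents that loss is small, and the initial cost of hard bounds around an interior promise is exponentially small. We have not treated persistent income or randomized mechanisms.

## Appendix A. Proofs of Lemmas 1 and 2

Throughout the appendices, $N$ and $\gamma$ denote positive constants that may change between occurrences. Put $\psi(t)=t-1-\log t$.

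**Proof of Lemma 1.** Adding the two constraints (2) between $i$ and $i+1$ gives $\tau_{i+1}\le\tau_i$ by strict concavity. Then (3) follows. Conversely, a tight menu has
$$\beta(w_{j+1}-w_j)=\varepsilon[u(e^{j+1}+\tau_j)-u(e^{j+1}+\tau_{j+1})]\ge0,$$
so $\tau_{j+1}\le\tau_j$. By concavity, types $i>j$ weakly prefer report $j+1$ to report $j$, and types $i\le j$ weakly prefer $j$ to $j+1$. This gives (2).

Jensen's inequality gives $K^I\ge C$. The constant transfer $\tau$ with $\mathbb Eu(e+\tau)=w$ satisfies $e^1+\tau\le C(w)$. Hence $K^I\le C+R$.

Consider the operator on the right of (4), acting on continuous convex functions between $C$ and $C+R$. The same two arguments preserve these bounds. Equation (1) bounds all coordinates of a menu from below, and the objective diverges if a coordinate tends to zero. Thus the minimum is attained and is lower semicontinuous in $w$. It is convex because (1) and (3) are convex constraints, and hence it is continuous. The operator is a $\beta$-contraction in the uniform metric, so it has a fixed point $f$.

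Among the minimizers for $f$, choose one minimizing $\langle w_i^2\rangle$. Suppose the first inequality in (3) is slack at $i$.

- If $w_{i+1}>w_i$, raise $w_1,\dots,w_i$ by one small amount and lower the remaining promises by another, preserving the mean. This is feasible, does not raise the objective, and lowers $\langle w_j^2\rangle$.
- If $w_{i+1}=w_i$, then $U_{i+1}>U_i$. Raise $U_i$ and lower $U_{i+1}$ slightly, preserving the mean. This relaxes the neighboring constraints and strictly lowers the objective.

Both cases are contradictions, so the minimizer is tight. Thus $f$ solves the Bellman equation over incentive-compatible menus. So does $K^I$, by concatenation of mechanisms. Their difference is bounded, so $K^I=f$. ∎

We record some notation. Let $B(v,w)=C(v)-C(w)-C'(w)(v-w)$. For $w$ in a compact set and all $v<0$,
$$B(v,w)\ge\gamma\min\{|v-w|,|v-w|^2\}.\tag{6}$$
For a menu at $w$, equation (1) gives
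$$F:=\langle\varepsilon C(U_i)+\beta C(w_i)\rangle-C(w)=\varepsilon\langle B(U_i,w)\rangle+\beta\langle B(w_i,w)\rangle .$$
With $H=K^I-C\in[0,R]$, every menu admissible in (4) satisfies
$$H(w)\le F+\beta\langle H(w_i)\rangle,\tag{7}$$
with equality for minimizers. Writing $w_i=w+\delta z_i$, a relaxed menu satisfies
$$\langle z\rangle=w-\langle U\rangle,\qquad z_{i+1}-z_i\ge g_i(U_i)-U_{i+1},\tag{8}$$
with equalities if it is tight.

**Lemma A.1.** *Suppose a chain moves from $v$ to $v+\varepsilon\xi_i(v)+\rho_i(v)$ with probability $p_i$, where $\rho_i=O(\varepsilon^{3/2})$ uniformly on a compact interval. Start it at an interior point $w$ of a compact subinterval $J$. Let $T$ be its first time outside $J$.*

*(a) For some $k>0$ and all small $\varepsilon$, uniformly in $J$ and $w$,*
$$\mathbb E\beta^T\le2\exp(-kd_J(w)/\sqrt\varepsilon).$$
*If $\rho_i=o(\varepsilon^{3/2})$, every $k\in(0,1)$ works.*

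*(b) If $\rho_i=o(\varepsilon^{3/2})$, then for either endpoint $v$ of $J$,*
$$\liminf_{\beta\to1}\sqrt\varepsilon\log\mathbb E[\beta^T;\text{ exit past }v]\ge-|\Phi(w)-\Phi(v)|.$$

*Proof.* Normalize $\Phi(w)=0$ and put $f_k=\exp(k\Phi/\sqrt\varepsilon)$. Since $\langle\xi\rangle=0$ and $(\Phi')^2\sigma^2=2$, Taylor's formula gives, before exit,
$$\frac{\beta\,\mathbb E_tf_k(w_{t+1})}{f_k(w_t)}=1+\varepsilon(k^2-1)+\frac{k\Phi'\langle\rho\rangle}{\sqrt\varepsilon}+O(\varepsilon^{3/2}).$$
For the values of $k$ in (a), the process $\beta^t(f_k+f_{-k})(w_t)$ stopped at $T$ is a supermartingale starting at $2$. This proves (a).

For (b), let $J=[v,v']$ and $k>1$. Then $\beta^tf_{-k}(w_t)$ stopped at $T$ is a bounded submartingale. The overshoot is $O(\varepsilon)$, so
$$1\le(1+o(1))f_{-k}(v)\,\mathbb E[\beta^T;w_T<v]+f_{-k}(v').$$
The last term tends to zero. Take logarithms, let $\beta\to1$, and then let $k\downarrow1$. The other endpoint is symmetric. ∎

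**Proof of Lemma 2.** All estimates are locally uniform in the interior of $I$.

*Step 1.* The tight menu $U_i=w$, $z=\xi(w)$ has $F=\varepsilon^2(\pi(w)+o(1))$. Use this rule in (7) until the promise leaves $[w-b,w+b]$, for small fixed $b$. Lemma A.1(a) gives
$$H(w)\le\varepsilon\max_{|v-w|\le b}\pi(v)+o(\varepsilon).$$
Letting $b\downarrow0$ gives $H\le\varepsilon\pi+o(\varepsilon)$.

*Step 2.* Difference quotients show that every subgradient $\lambda$ of $K^I$ at $v$ satisfies, for fixed $k\in(0,1]$,
$$|\lambda-C'(v)|\le Nk\sqrt\varepsilon+\frac{\max_\pm|H(v\pm k\sqrt\varepsilon)-H(v)|}{k\sqrt\varepsilon}.\tag{9}$$
Thus $\lambda=C'(v)+O(\sqrt\varepsilon)$.

A tight minimizer has $F\le H(w)=O(\varepsilon)$. By (6), $w_i=w+O(\sqrt\varepsilon)$, so the constraints $w_i\in I$ are slack. The menu $U_i=w$, $z=2\xi(w)$ satisfies (3) strictly, so the Kuhn–Tucker theorem applies. There are $\lambda$, subgradients $\lambda_i\in\partial K^I(w_i)$, and multipliers $\mu_i,\nu_i\ge0$, equal to zero for $i=0,M$, such that
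$$p_i(\lambda_i-\lambda)=\mu_{i-1}+\nu_{i-1}-\mu_i-\nu_i,\qquad p_i(C'(U_i)-\lambda)=\mu_{i-1}-\mu_ig_i'(U_i).$$
The last term is absent for $i=M$. Summing the first equations gives $\lambda=\langle\lambda_i\rangle$ and $0\le\mu_i\le\max_j|\lambda_j-\lambda|$. Hence
$$|C'(U_i)-C'(w)|\le N\max_j|\lambda_j-C'(w)|.\tag{10}$$
It follows that $U_i=w+O(\sqrt\varepsilon)$. By (8), $w_i=w+\varepsilon\xi_i(w)+O(\varepsilon^{3/2})$.

*Step 3.* Tight minimizers therefore have $F\ge\varepsilon^2(\pi(w)-o(1))$. Iterate the equality in (7) until exit from $[w-b,w+b]$, and apply Lemma A.1(a). Letting $b\downarrow0$ gives $H\ge\varepsilon\pi-o(\varepsilon)$.

*Step 4.* Now $H=\varepsilon\pi+o(\varepsilon)$ with $\pi$ continuous. For each fixed $k$, the last term in (9) is $o(\sqrt\varepsilon)$. Since $k$ is arbitrary and $w_j-w=O(\varepsilon)$, we obtain $\lambda_j=C'(w)+o(\sqrt\varepsilon)$. Equations (10) and (8) give the remaining claims. ∎

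## Appendix B. Proofs of Theorem 1 and Proposition 1

Here $H=K-C$. Call a point of $\mathcal P$ *tight* if $\varepsilon x_{i+1}+\beta y_{i+1}=\varepsilon\theta_ix_i+\beta y_i$ for all $i<M$.

**Lemma B.1.** *The function $\ell$ is finite and convex on $(\log\beta,\infty)$, and its minimizing points in $\mathcal P$ are tight. The minimizer $(x^*,y^*)$ of $L$ is unique and tight, with $\langle1/y^*\rangle=1$ and $m(y^*)<0$. In particular, $\ell(0)>\ell^*$.*

*Proof.* The set $\mathcal P$ is nonempty: take all $x_i$ equal and small, and solve the tight equations for $y$. If $(x,y)\in\mathcal P$, then
$$\bigl((1-t)x,\ (1-t)y+t/\beta\bigr)\in\mathcal P\tag{11}$$
for $t\in[0,1)$ and for small negative $t$. Consider the convex program
$$G(s)=\min\{-\langle\log x\rangle:(x,y)\in\mathcal P,\ m(y)\le s\}.$$
Letting $t\to1$ in (11) shows feasibility for $s>\log\beta$. Sublevel sets are compact, so the minimum is attained. Taking $t<0$ shows that every minimizer has $m(y)=s$. Hence $\ell(s)=G(s)+s/\delta$ is convex.

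Suppose a minimizer is not tight at $i$. If $y_{i+1}<y_i$, the mean-preserving contraction used for Lemma 1 gives a minimizer with $m(y)<s$. If $y_{i+1}=y_i$, then $x_{i+1}<x_i$, and moving these two toward each other lowers the objective. Both are impossible.

The function $L$ is strictly convex with compact sublevel sets. Its unique minimizer attains $\ell(m(y^*))$ and so is tight. Differentiating along (11) gives $\langle1/y^*\rangle=1$, the inverse Euler equation of Thomas and Worrall (1990). By Jensen's inequality, $m(y^*)<0$ unless $y^*=\mathbf 1$.

If $y^*=\mathbf 1$, then $\langle x^*\rangle=1$ and $x^*$ is not constant. Move slightly toward the solution of the tight equations with $x=\mathbf 1$, which has $\langle y\rangle=1$. This is feasible, and the derivative of $L$ is $1-\langle1/x^*\rangle<0$, a contradiction. ∎

**Lemma B.2.** *Let $w\to-\infty$.*

*(a) For each tight $(x,y)\in\mathcal P$ there are tight menus at $w$ whose ratios tend to $(x,y)$, with $F\to\varepsilon L(x,y)/a$.*

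*(b) If $a<\infty$, every sequence of relaxed menus with bounded $F$ has a subsequence whose ratios tend to some $(x,y)\in\mathcal P$, with $F\to\varepsilon L(x,y)/a$.*

*(c) $H(w)\to\ell^*/a$.*

*Proof.* By l'Hôpital's rule, $-u'/u\to a$ as $c\downarrow\underline c$. Integration gives
$$C(tw)-C(w)\to-\frac{\log t}{a},\qquad \frac{g_i(w)}{w}\to\theta_i,\tag{12}$$
the first locally uniformly in $t>0$. For the second limit when $\underline c$ is finite, note that $a=\infty$ and $g_i$ stays bounded.

(a) Set $U_1=wx_1$ and $U_{i+1}=g_i(U_i)-w(y_{i+1}-y_i)/\delta$. Set $w_i=wy_i+k$, with $k$ chosen to satisfy (1). By (12) and induction, $U_i/w\to x_i$, and hence $k/w\to0$. For low $w$ this is a tight menu, and (12) gives the limit of $F$.

(b) Equation (1) bounds the ratios above. If one tended to zero, monotonicity of $C$ and (12) would force $F\to\infty$. Pass to a convergent subsequence and take limits in (1) and (3).

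(c) Apply (a) to $(x^*,y^*)$ in (7). This gives $\limsup H\le\varepsilon\ell^*/a+\beta\limsup H$, which settles the case $a=\infty$. If $a<\infty$, minimizers in (4) have $0\le F\le R$. Then (b) gives $\liminf H\ge\varepsilon\ell^*/a+\beta\liminf H$. ∎

**Proof of Theorem 1(i).** By continuity of $\ell$, choose $s>0$ with $(\ell(s)-\ell^*)/a<\eta$. Let $(x,y)$ attain $\ell(s)$. For $w\le w^-$ use the menus of Lemma B.2(a). For $w>w^-$ use tight minimizers for $K$. If $w^-$ is sufficiently low, Lemma B.2 gives, at every promise,
$$\langle\varepsilon C(U_i)+\beta K(w_i)\rangle\le K(w)+\varepsilon\eta.\tag{13}$$

Since $\langle\log y\rangle<0$, there are $q>0$ and $\rho<1$ with $\langle y^q\rangle<\rho$. After lowering $w^-$ if necessary, every $w\le w^-$ has
$$\langle|w_i|^q\rangle\le\rho|w|^q,\qquad U_i\le\gamma w\quad\text{for all }i.$$
For $w>w^-$, equation (1) bounds $|w_i|$. Thus $\mathbb E|w_{t+1}|^q\le\rho\,\mathbb E|w_t|^q+N$, which proves the moment bound. From $w\le w^-$, the probability of staying at or below $w^-$ for $t$ periods is at most $\rho^t|w/w^-|^q$. This proves recurrence.

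It remains to check transversality and cost. At $w\le w^-$, an individual with income $e^1$ obtains current utility at most $\gamma w$, whatever the report. Hence every reporting strategy with finite expected utility has $\sum_t\beta^t\mathbb E|w_t|<\infty$. Iterating (2) shows that such a strategy yields at most $w_0$. Truth-telling has finite utility by (1), so it satisfies transversality and yields exactly $w_0$.

Iterating (13) gives
$$\varepsilon\,\mathbb E\sum_{t<n}\beta^tc_t+\beta^n\mathbb EK(w_n)\le K(w_0)+\eta .$$
The function $K$ has an affine minorant, so $\liminf\beta^n\mathbb EK(w_n)\ge0$. Thus $D_0\le\eta$. Since the mechanism is recursive, this holds at every history. ∎

**Proof of Theorem 1(ii).** Lemma B.1 gives $\eta^*>0$ and a subgradient $\nu>0$ of $\ell$ at zero. Therefore $L\ge\ell(0)+\nu m$ on $\mathcal P$.

In an $\eta$-efficient mechanism, put
$$H_t=V_t-C(w_t)\in[0,R+\eta],\qquad m_t=-\mathbb E_t\log(w_{t+1}/w_t).$$
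We have $H_t=F_t+\beta\mathbb E_tH_{t+1}$, so $F_t$ is bounded. Lemma B.2(b) and (c) imply that, as $w_t\to-\infty$, the quantity $\log(w_{t+1}/w_t)$ stays bounded and
$$F_t\ge\frac\varepsilon a(\ell(0)+\nu m_t)-o(1),\qquad H_t\le\frac{\ell^*}a+\eta+o(1).$$
These estimates are uniform over mechanisms and histories. Define
$$Z_t=\log|w_t|-\frac{a}{\delta\nu}H_t.$$
Since $\beta(\mathbb E_tH_{t+1}-H_t)=\varepsilon H_t-F_t$,
$$\mathbb E_tZ_{t+1}-Z_t\ge\frac a\nu(\eta^*-\eta)-o(1).$$

Thus, at promises at or below some $w^-$, $Z$ has bounded increments and drift at least $\gamma>0$. We now use a standard drift argument (Hajek 1982). For small $q$, $\exp(-qZ_t)$ is a supermartingale until the promise first exceeds $w^-$. Starting from $w$, this exit therefore has probability at most $N|w|^{-q}$. If exit never occurs, the strong law for bounded martingale differences gives $\liminf Z_t/t\ge\gamma$. Finally, $Z_t\le\log|w_t|$.

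Under exponential utility, (12) holds with equality, and $H$ is constant by scaling. All the estimates then hold at every promise without error terms, so no stopping is needed. ∎

**Proof of Theorem 1(iii).** Parametrize tight points by $y=\mathbf 1+\delta z(x)$, where
$$z_{i+1}-z_i=\theta_ix_i-x_{i+1},\qquad\langle z\rangle=1-\langle x\rangle.$$
Every $x$ near $\mathbf 1$ gives a point of $\mathcal P$ when $\delta$ is small. The function $Q(x,\delta)=\delta^{-2}\langle\psi(1+\delta z(x))\rangle$ is nonnegative and extends smoothly near $(\mathbf 1,0)$, with $Q(\mathbf 1,0)=\omega/2$. Moreover,
$$L=\langle\psi(x)\rangle+\delta Q,\qquad m=\delta(\langle x\rangle-1+\delta Q).$$
Comparison with $x=\mathbf 1$ shows that $x^*\to\mathbf 1$ and $\ell^*=\delta\omega/2+o(\delta)$. In particular, $x^*$ is an interior critical point. Expanding $\langle1/y^*\rangle=1$ gives $\langle x^*\rangle=1-\delta\omega+o(\delta)$.

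For $x\to\mathbf 1$, the condition $m=0$ requires $\langle x\rangle=1-\delta\omega/2+o(\delta)$. By the intermediate value theorem, $m=0$ at some $x^*+t\mathbf 1$ with $t\sim\delta\omega/2$. Hence $\ell(0)=O(\delta)$, and the minimizer for $\ell(0)$ also tends to $\mathbf 1$. Taylor's formula gives
$$L(x)-L(x^*)=(\tfrac12+o(1))\langle(x-x^*)^2\rangle .$$
We have $\langle(x-x^*)^2\rangle\ge\langle x-x^*\rangle^2$, with equality at $x^*+t\mathbf 1$. Therefore $\ell(0)-\ell^*\sim\delta^2\omega^2/8$. ∎

**Proof of Proposition 1.** Moderate risk aversion makes $u+\delta(e^M-\bar e)u'$ strictly increasing with limit zero. So the promises in (5) are negative, and concavity gives (2). The promise is a negative martingale and converges almost surely to a finite limit. A run of lowest reports reaches arbitrarily low promises. Since $a<\infty$, Theorem 1(ii) rules out $\eta$-efficiency for $\eta<\eta^*$.

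Under exponential utility, the ratios are $x=\mathbf 1$ and $y_i=1-\delta a(e^i-\bar e)$ at every promise. The loss is $(L(x,y)-\ell^*)/a$, where
$$L(x,y)=\delta^{-1}\langle\psi(y)\rangle\sim\delta a^2\operatorname{Var}(e)/2,\qquad \ell^*\sim\delta\omega/2.$$
Finally, $1-\theta_j<a\Delta_j$ gives $\omega<a^2\operatorname{Var}(e)$. ∎

## Appendix C. Proof of Theorem 2

**Part (i).** Promises and $K^I$ are bounded, so terminal terms vanish when (1), (2) and (4) are iterated. This gives transversality, optimality of truth-telling, and cost $K^I$.

**Part (ii), upper bound.** Let $w_t^*$ be generated from $w$ by tight minimizers for $K$. Take a compact interval $J$ inside the interior of $I$, with $w$ in its interior. For small $\varepsilon$, Lemma 2 shows that these menus lead from $J$ into $I$. Use them in (4) until the exit time $T$ from $J$. This gives
$$K^I(w)-K(w)\le R\,\mathbb E\beta^T.$$
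Apply Lemma A.1(a), and then let $k\uparrow1$ and $J\uparrow I$.

**Part (ii), lower bound.** Take any finite-cost mechanism that starts at $w$ and has $w_t\ge\underline w$. Drive it and $w_t^*$ by the same incomes, and put
$$X_t=V_t+K(w_t^*)-2K\bigl(\tfrac12(w_t+w_t^*)\bigr)\ge0.$$
The average of the two menus is a relaxed menu at the average promise. Equation (4) and convexity of $C$ therefore give $X_t\ge\beta\mathbb E_tX_{t+1}$. Also $X_0=D_0$.

Fix $b>0$ and $v'\in(w,0)$. Let $T$ be the exit time of $w_t^*$ from $[\underline w-b,v']$. The midpoint gap of a convex function increases when the interval is enlarged. So, on exit through the lower endpoint,
$$X_T\ge K(\underline w)+K(\underline w-b)-2K(\underline w-b/2).$$
By Lemma 2 and strict convexity of $C$, the right side has a positive limit. Optional stopping gives
$$D_0\ge\gamma\,\mathbb E[\beta^T;\ w_T^*<\underline w-b].$$
Lemma A.1(b), followed by $b\downarrow0$, gives the exponent $\Phi(w)-\Phi(\underline w)$. The ceiling is symmetric, and the larger of the two bounds proves (ii).

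**Part (iii), lower bound.** We prove the following uniformly over $v\in I$ and over mechanisms with promises in $[v,\overline w]$:
$$D_t\ge(\pi(v)-o(1))\,\varepsilon\log(1/\varepsilon)\qquad\text{whenever }w_t\le v+\delta.\tag{14}$$
Fix $s\in(0,1)$ and $\vartheta\in(0,\frac12)$. Put
$$\kappa=2s\pi(v),\quad \bar n=\varepsilon^{-\vartheta},\quad n(w)=n_0+\frac{w-v}\delta,\quad \varphi(w)=\varepsilon\kappa\log\frac{\bar n}{n(w)}.$$
We claim that, for some fixed $n_0\geq1$ and all small $\varepsilon$,
$$F+\beta\langle\varphi(w_i)\rangle\ge\varphi(w)\tag{15}$$
for every relaxed menu with $w,w_i\in[v,\overline w]$ and $n=n(w)\le\bar n$.

By (8), the left side minus the right side, multiplied by $n^2/\varepsilon$, is at least $Y_1+Y_2-\kappa\varepsilon\bar n^2$, where
$$Y_1=\langle n^2B(U_i,w)+\beta\kappa n(U_i-w)\rangle,\qquad Y_2=\beta\kappa n^2\langle\psi(1+z_i/n)\rangle\ge0.$$
If the claim fails, there is a sequence of violations with $n_0\to\infty$, $\varepsilon\to0$, and $v$ convergent. Along it, $w-v\to0$ and $\varepsilon\bar n^2\to0$.

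By (6), each summand of $Y_1$ is bounded below and diverges if $n|U_i-w|\to\infty$. Similarly, $Y_2$ diverges if some $|z_i|\to\infty$. We may therefore assume that all $n(U_i-w)$ and $z_i$ converge. Evaluating functions at the limit of $v$, minimization of a quadratic gives
$$\lim Y_1\ge-\frac{\kappa^2}{2C''}.$$
By (8), the limit of $z$ satisfies $z_{i+1}-z_i\ge\xi_{i+1}-\xi_i>0$. Its variance is thus at least $\sigma^2$, and $\lim Y_2\ge\kappa\sigma^2/2$. The two lower bounds sum to $\kappa(1-s)\sigma^2/2>0$. This contradiction proves (15).

The process $X_t=V_t-C(w_t)-\varphi(w_t)$ is bounded below. It is nonnegative when $n(w_t)\ge\bar n$, and otherwise $X_t\ge\beta\mathbb E_tX_{t+1}$ by (15). Taking the infimum over histories gives $X_t\ge0$. When $w_t\le v+\delta$, therefore,
$$V_t-C(w_t)\ge\varepsilon\kappa\log\frac{\bar n}{n_0+1}.$$
Since $K-C=O(\varepsilon)$ on $I$, letting $s\uparrow1$ and $\vartheta\uparrow\frac12$ proves (14). The same proof applies to a ceiling $v$, with $n(w)=n_0+(v-w)/\delta$ and the sign of $z$ reversed.

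**Part (iii), upper bound.** Put $\bar n=\varepsilon^{-1/2}$. For each endpoint $v$ of $I$, fix $\kappa_v>2\pi(v)$ and define
$$n_v(w)=1+\frac{|w-v|}\delta,\qquad \chi_v=\kappa_v\log\Bigl(1+\frac{\bar n}{n_v}\Bigr)+\Lambda n_v^{-1/2}.$$
The constant $\Lambda>0$ is chosen below. Let $\chi=\chi_{\underline w}+\chi_{\overline w}$. We construct at each $w\in I$ a tight menu with $w_i\in I$ and
$$F/\varepsilon+\langle\chi(w_i)\rangle-\chi(w)\le N\varepsilon.\tag{16}$$
By (7) and $\chi\ge0$, this implies $\sup_I(K^I-C-\varepsilon\chi)\le N\varepsilon$. Moreover,
$$\max_I\chi\le\tfrac12\max_v\kappa_v\,\log(1/\varepsilon)+O(1).$$
The upper bound follows by letting $\kappa_v\downarrow2\pi(v)$.

Consider the lower half of $I$, and write $n=n_{\underline w}(w)$ and $\kappa=\kappa_{\underline w}$. Our menus have bounded $z$, so $\chi_{\overline w}$ changes by only $O(\varepsilon^{3/2})$.

*Case $n>n_1$,* where $n_1$ is a large constant. Take
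$$U_i=U:=w-\sigma^2(w)/n,\qquad z_i=\sigma^2(w)/n+\xi_i(U).$$
This menu is tight, and it has $w_i\in I$ for large $n_1$ and small $\varepsilon$. In the following expansions, $o(1)$ tends to zero as $n\to\infty$, uniformly in $w$ and $\varepsilon$:
$$F/\varepsilon=\frac{\sigma^2}{2n^2}(2\pi(w)+o(1))+O(\varepsilon),$$
$$\langle\log(n+z)\rangle-\log n=\frac{\sigma^2}{2n^2}(1+o(1)),$$
$$\langle(n+z)^{-1/2}\rangle-n^{-1/2}=-\frac{\sigma^2}{8n^{5/2}}(1+o(1)).$$
Concavity also gives $\langle\log(\bar n+n+z)\rangle-\log(\bar n+n)\le\sigma^2/(n\bar n)$.

Choose $n_1$, independently of $\Lambda$ and $\varepsilon$, so that the third expression is negative and the errors are small relative to $\kappa-2\pi(\underline w)$. The left side of (16) is then at most
$$\frac{\sigma^2}{2n^2}\bigl(2\pi(w)-\kappa+o(1)\bigr)+\frac{\kappa\sigma^2}{n\bar n}+O(\varepsilon).$$
On a fixed neighborhood of $\underline w$, the first term is at most $-\gamma/n^2$. Maximizing over $n$ bounds the total by $O(\bar n^{-2})=O(\varepsilon)$. Outside that neighborhood $n\ge\gamma/\varepsilon$, and the same bound holds.

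*Case $n\le n_1$.* Put $b=|\overline w|/2$. Use the report-independent transfer with $\langle U\rangle=w-b$, and set $z_i=b$ for all $i$. This menu is tight, and $F/\varepsilon$ is bounded independently of $\Lambda$. The logarithmic term of $\chi_{\underline w}$ decreases. Its other term decreases by at least $\Lambda(n_1^{-1/2}-(n_1+b)^{-1/2})$. A sufficiently large $\Lambda$ gives (16).

In the upper half of $I$, reverse the signs of the shifts $\sigma^2/n$ and $b$. The required utilities remain negative, and the estimates are unchanged.

**Completion of (iii).** Applying (14) and its ceiling version at the endpoints of $I$ matches the upper bound. This proves the first assertion.

For the second, apply the same lower bounds with $v$ equal to the infimum and to the supremum of a given mechanism's promises. These lie in $[\underline w,w_0]$ and $[w_0,\overline w]$, respectively. Conversely, use $\mathcal M^{I'}$ for a nondegenerate subinterval $I'\ni w_0$ whose endpoints nearly attain the two minima of $\pi$. ∎

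## Appendix D. Proof of Proposition 2

Choose a compact interval $J$ inside the interior of $I$, with $w_0$ in its interior and $\max J<u(\bar e)$. By Lemma 2, consumption at promises in $J$ is at most $\bar e-\gamma$ for small $\varepsilon$. At any promise in $I$, equation (4) bounds expected consumption by $O(1/\varepsilon)$.

Let $T$ be the age at which an individual's promise first leaves $J$. At date $t$, the mass of individuals aged at least $n$ is $\alpha^n$ for $n\le t$. The mass of those who have left $J$ is therefore
$$\mathbb E[\alpha^T;T\le t]\le\mathbb E\beta^{kT}\le(\mathbb E\beta^T)^k=o(\varepsilon),$$
by Jensen's inequality and Lemma A.1(a). Aggregate consumption is thus at most $\bar e-\gamma+o(1)$, uniformly in $t$ and $\alpha$. ∎

## References

Atkeson, A. and R. E. Lucas (1992). On efficient distribution with private information. *Review of Economic Studies* 59, 427–453.

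Atkeson, A. and R. E. Lucas (1995). Efficiency and equality in a simple model of efficient unemployment insurance. *Journal of Economic Theory* 66, 64–88.

Balseiro, S., H. Gurkan and P. Sun (2019). Multiagent mechanism design without money. *Operations Research* 67, 1417–1436.

Blanchard, M. and P. Jaillet (2024). Near-optimal mechanisms for resource allocation without monetary transfers. arXiv:2408.10066.

Bloedel, A., R. V. Krishna and O. Leukhina (2025). Insurance and inequality with persistent private information. *Econometrica* 93.

Bray, R. L. (2019). Logarithmic regret in multisecretary and online linear programs with continuous valuations. arXiv:1912.08917.

Carrasco, V., W. Fuchs and S. Fukuda (2019). From equals to despots: the dynamics of repeated decision making in partnerships with private information. *Journal of Economic Theory* 182, 402–432.

Farhi, E. and I. Werning (2007). Inequality and social discounting. *Journal of Political Economy* 115, 365–402.

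Green, E. J. (1987). Lending and the smoothing of uninsurable income. In E. Prescott and N. Wallace (eds.), *Contractual Arrangements for Intertemporal Trade*. University of Minnesota Press.

Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability* 14, 502–525.

Loch-Temzelides, T. (2026). Optimal insurance with persistent private information: welfare and finite-horizon approximation. arXiv:2612.31801.

Marcet, A. and R. Marimon (1992). Communication, commitment, and growth. *Journal of Economic Theory* 58, 219–249.

Ogaku, M. (2026). Insuring uninsurable income. arXiv:2204.00347, version of 17 March 2026; first posted April 2022.

Phelan, C. (1995). Repeated moral hazard and one-sided commitment. *Journal of Economic Theory* 66, 488–506.

Phelan, C. (2006). Opportunity and social mobility. *Review of Economic Studies* 73, 487–504.

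Sugaya, T. and A. Wolitzky (2025). Nonrecursive dynamic incentives: a rate of convergence approach. *Theoretical Economics* 20, 1461–1520.

Thomas, J. and T. Worrall (1990). Income fluctuation and asymmetric information: an example of a repeated principal-agent problem. *Journal of Economic Theory* 51, 367–390.
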